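# Deterministic Spectral Sparsifier Structure for Graph Streams with Bounded Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsifier structure over a graph stream supports edge insertions and deletions, and returns a sparse weighted graph that approximates the cuts, or the Laplacian, of the current graph. We present deterministic structures for strict streams on $n$ vertices with polynomially many updates, at most $f$ of which are deletions. They return a $(1\pm\delta)$ spectral sparsifier using $\tilde O(\delta^{-3}n(nf)^{2/7})$ bits, and a $(1\pm\delta)$ cut sparsifier using $\tilde O(\delta^{-3}nf^{2/5})$ bits. For constant $\delta$ and $f=O(n^2)$, spectral sparsification therefore takes $\tilde O(n^{13/7})$ bits, although reporting a single edge can require $\Omega(n^2)$ bits. The graph returned need not be a subgraph, and the running time is exponential. We also prove a lower bound of $\Omega(\min(\sqrt{nf},n^2))$ bits for multigraph streams with $f\ge n$ and $\delta=1/100$.

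## 1 Introduction

Consider a network whose links are continually set up and torn down. An operator wishes to ask: "How much capacity joins these two parts of the network, and what is the effective resistance between these two nodes?" Storing the adjacency matrix answers such questions in quadratic space. Randomized sketches answer them approximately in nearly linear space, but their guarantees require that the updates do not depend on the random bits.

For vectors, the $k$-set structure of Ganguly and Majumder [12] needs no random bits. A *weak* $k$-set recovers a vector that is promised to have at most $k$ non-zero entries. A *strong* $k$-set also verifies the promise, which is possible when the frequencies are non-negative. In this paper, we place a weak $k$-set at every vertex of a graph, and use non-negativity to verify the promise needed at each cut. This turns out to determine the whole Laplacian up to a factor $1\pm\delta$.

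### 1.1 Data Streaming Model

A graph stream is a sequence of records $(e,\pm1)$, where $e$ is a pair of distinct vertices from $[n]=\{1,\dots,n\}$. The multiplicity $A_{uv}$ is the sum of the updates to the pair $uv$. The stream is *strict* if no multiplicity ever becomes negative. It has at most $m$ records, of which at most $f\geq 1$ are deletions, and both bounds are known in advance. Edges are always counted with multiplicity.

For a symmetric matrix $A$, the *energy* of $x\in\mathbb R^n$ and the value of the cut $S\subseteq[n]$ are
$$\mathcal E_A(x)=x^TL_Ax=\sum_{u<v}A_{uv}(x_u-x_v)^2,\qquad c_A(S)=\mathcal E_A(1_S).$$
The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$ and $1/\delta$. Our space bounds include the workspace used to answer queries.

### 1.2 Sparsifier structure

A graph $B$ with non-negative weights is a *$\delta$-spectral sparsifier* of $A$ if $|\mathcal E_B(x)-\mathcal E_A(x)|\le\delta\,\mathcal E_A(x)$ for all $x\in\mathbb R^n$. It is a *$\delta$-cut sparsifier* if this holds for all $x\in\{0,1\}^n$.

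**Definition 1.** *A $\delta$-spectral structure supports (a) procedure* Update, *which processes one record, and (b) procedure* Retrieve, *which returns a $\delta$-spectral sparsifier of the current graph with $O(n/\delta^2)$ edges. A $\delta$-cut structure is defined in the same way with cut sparsifiers.* □

A cut structure gives the connected components exactly, and the values of minimum, maximum and sparsest cuts approximately. A spectral structure also approximates every Laplacian eigenvalue and every effective resistance.

### 1.3 Previous work on sparsifier structures

Every weighted graph has a $\delta$-spectral sparsifier that is a reweighted subgraph with $O(n/\delta^2)$ edges [6]. Without deletions, merge-and-reduce [15] gives a deterministic structure of $\tilde O(n/\delta^2)$ bits. With deletions, randomized structures of this size are known for cuts [2, 13] and for energies [14]. They build on the method of Ahn, Guha and McGregor [1], in which vertex sketches are added so that the edges inside a set cancel.

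Deterministic results with deletions concern connectivity. Maintaining a spanning forest takes $\Theta(\min(n^2,nf\log(1+n/f)))$ bits [10]. The closest work to ours is by Parter and Tzalik [16]. They give an oracle of $\tilde O(nf^{2/5})$ bits that returns the connected components of a simple graph after any $f$ edge deletions, and their construction uses a cut sparsifier. For arbitrary deletions from a simple graph, connectivity sketches with exponent $7/4$ and a lower bound of $\tilde\Omega(n^{3/2})$ are known; see [17]. These results determine which cuts are empty. We know of no earlier deterministic cut or spectral structure that uses $o(n^2)$ bits when $f=\Theta(n^2)$.

### 1.4 Contributions

Our main result is a deterministic $\delta$-spectral structure for strict streams that uses
$$\tilde O\big(\delta^{-3}\,n\,(nf)^{2/7}\big)$$
bits (Theorem 4). For constant $\delta$ and polynomial $m$, this is subquadratic whenever $f\le n^{5/2-\Omega(1)}$. It is $\tilde O(n^{13/7})$ when each pair is deleted at most polylogarithmically many times.

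With different parameters, the same design is a $\delta$-cut structure of $\tilde O(\delta^{-3}nf^{2/5})$ bits. The exponent $2/5$ is that of [16], whose result is thereby extended from testing cuts for emptiness to approximating all of them. Both structures take exponential time. Some bound on $f$ is necessary, since multigraph streams with $f\ge n^3$ require $\Omega(n^2)$ bits at $\delta=1/100$ (Theorem 1).

The main step is a statement about graphs (Theorem 3). Suppose that two multigraphs have the same $k$-set at every vertex, and that their energies agree within an *additive* error $\delta^3k^3/n$ on all vectors in $[-1,1]^n$. Then their energies agree within a *factor* $1\pm O(\delta)$ on all vectors.

This does not follow from approximating cuts, since a few edges with large $|x_u-x_v|$ can carry most of the energy while being negligible in every cut they cross. We wrap $x$ around a circle, so that the additive guarantee accounts for the short edges. We then use the $k$-sets, at carefully chosen level sets of $x$, to account for the long ones.

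### 1.5 Organization

Section 2 discusses related problems, and Section 3 presents lower bounds. Section 4 defines the vertex $k$-sets and compares cuts. Section 5 compares energies. Section 6 gives the implementation, and Section 7 concludes.

## 2 Related Problems

### 2.1 Fault-tolerant oracles

A fault-tolerant oracle summarizes a simple graph $G$, and later answers queries about $G-F$, given a set $F$ of edges of $G$. A sparsifier structure solves this problem: insert $G$, save the state, and delete $F$ at query time. By Theorem 4, every simple graph has a summary of $\tilde O(\delta^{-3}n^{13/7})$ bits from which a $\delta$-spectral sparsifier of $G-F$ can be computed for *every* $F$.

### 2.2 Strong $k$-sets for cuts

Suppose that, given $S$, we must list the edges crossing $S$ if there are at most $k$, and return NIL otherwise. Following [1], keep at each vertex a sketch of its signed incidence vector. For the sketch, use $4k$ power sums as in [12], modulo a prime larger than $\max(n^2,2m)$. Adding the sketches over $S$ recovers the crossing edges if there are at most $2k$.

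A $\frac13$-cut structure verifies this promise. If its estimate exceeds $4k/3$, then $c_A(S)>k$, and otherwise $c_A(S)\le2k$. Thus all $2^n$ cuts have strong $k$-sets in a total of $\tilde O(n(k+f^{2/5}))$ bits.

## 3 Lower Bounds

The following standard observation (see [4]) explains why Definition 1 does not ask for a subgraph.

**Lemma 1.** *For $f=\binom n2$, a deterministic algorithm that reports an edge of the current graph, whenever there is one, requires $\binom n2$ bits.*

*Proof.* Suppose that inserting two different simple graphs leads to the same state. Delete their common edges. The resulting graphs are edge-disjoint and not both empty, so the common answer is wrong for one of them. □

Approximating cut values also requires space that grows polynomially with $f$.

**Theorem 1.** *Let $f\ge n$. A deterministic $\frac1{100}$-cut structure for strict multigraph streams with at most $f$ deletions and $2f$ updates requires $\Omega(\min(\sqrt{nf},n^2))$ bits.*

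*Proof.* See Appendix A. □

## 4 Vertex $k$-sets

Fix an integer $1\le k\le n$ and $0<\delta\le\frac12$, and let $\gamma=\delta/4$. We use functions $h_1,\dots,h_d:[n]\to[r]$ such that
$$\sum_{j=1}^d|h_j(U)|\ge(1-\gamma)d|U|\qquad\text{whenever }|U|\le6k. \tag{1}$$

Such functions exist for $r=\lceil36k/\gamma\rceil$ and $d=\lceil2\log_2(2n)/\gamma\rceil$. To see this, reveal independent random values on $U$ one at a time. Each repeats an earlier value of the same function with probability at most $\gamma/6$. Hence more than $\gamma d|U|$ repetitions occur with probability at most $2^{-\gamma d|U|}\le(2n)^{-2|U|}$, and a union bound applies.

A *bucket* is one of the $dr$ sets $h_j^{-1}(i)$. Let $H$ be the $dr\times n$ matrix whose rows are the indicator vectors of the buckets. We keep the counters $HA$. Column $u$ of $HA$ is a weak $k$-set for the neighbourhood of $u$. Sparse recovery of neighbourhoods was used earlier in [7].

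### 4.1 Basic Properties

**Lemma 2.**

*(a) If $|U|\le6k$, then at least $\frac34d|U|$ buckets contain exactly one element of $U$. Consequently, any $6k$ or fewer columns of $H$ are linearly independent.*

*(b) If $Hy=0$ and $|\Theta|\le k$, then $\sum_vy_v=0$ and $\|y_\Theta\|_1\le\delta\|y_{\Theta^c}\|_1$.*

*Proof.* By (1), the number of buckets in (a) is at least $2(1-\gamma)d|U|-d|U|\ge\frac34d|U|$. Apply this to the support of a linear dependence to obtain independence.

The sum in (b) vanishes because the buckets of $h_1$ partition $[n]$. Berinde et al. [8] prove that if (1) holds for sets of size at most $2k$, then $Hy=0$ and $|\Theta|\le k$ imply $\|y_\Theta\|_1\le\frac{2\gamma}{1-2\gamma}\|y\|_1$. Rearranging gives the factor $\frac{2\gamma}{1-4\gamma}\le\delta$. □

Applying $H$ on both sides of a matrix detects up to $k^2$ entries, provided that they are spread out. Sketches of this form were studied in [11]. We need a version in which $k$ rows and columns are arbitrary.

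**Lemma 3.** *Let $HYH^T=0$ and $|\Theta|\le k$. Obtain $Y_0$ from $Y$ by zeroing the rows and columns in $\Theta$. Suppose that $Y_0$ has at most $k^2$ non-zero entries, with at most $k$ in each row and column. Then:*

*(a) $Y_0=0$.*

*(b) $Y=Y_1+Y_2$, where $Y_1$ vanishes outside the rows in $\Theta$, $Y_2$ vanishes outside the columns in $\Theta$, and $Y_1H^T=0$, $HY_2=0$.*

*Proof.* (a) Suppose $Y_0\ne0$. It suffices to find $\xi$ in the row space of $H$ that vanishes on $\Theta$, such that $\xi^TY_0$ has between $1$ and $k$ non-zero entries. Indeed, $y=Y^T\xi$ then satisfies $Hy=0$ and agrees with $Y_0^T\xi$ outside $\Theta$. It has between $1$ and $2k$ non-zero entries, contradicting Lemma 2(a).

If $Y_0$ has fewer than $5k$ non-zero rows, Lemma 2(a) lets us prescribe $\xi$ on these rows and on $\Theta$. Set it to $1$ on one non-zero row and to $0$ on the other prescribed positions.

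Otherwise, collect columns of $Y_0$ until the union $U$ of their supports has size between $5k$ and $6k$. A generic combination of these columns has support $U$. By Lemma 2(a), more than $2dk$ buckets $I$ therefore satisfy $1_I^TY_0\ne0$. At most $dk$ buckets meet $\Theta$. At most $dk$ buckets have more than $k$ non-zero entries of $Y_0$ in their rows. Take $\xi=1_I$ for one of the remaining buckets.

(b) By Lemma 2(a), there is a matrix $\Pi=GH$ that maps onto the vectors supported on $\Theta$ and fixes each of them. Let $Y_1=\Pi Y$ and $Y_2=Y-\Pi Y$. Then $Y_1$ vanishes outside the rows in $\Theta$, and $Y_1H^T=GHYH^T=0$.

By (a), each column of $Y$ with index outside $\Theta$ is supported on $\Theta$. The corresponding column of $Y_2$ is therefore zero. Finally, $HY_2H^T=0$, and the rows of $HY_2$ are supported on $\Theta$. Lemma 2(a) gives $HY_2=0$. □

### 4.2 Comparing cuts

For the rest of this section and in Section 5, let $A$ and $A'$ be multigraphs with $HA=HA'$. Write
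$$Z=A-A',\qquad W=A+A'.$$
Non-negativity gives $|Z_{uv}|\le W_{uv}$. Unless stated otherwise, an edge means an edge of $W$.

Call a pair $(S,\Theta)$ *light* if $|\Theta|\le k$, at most $k^2/2$ edges cross $S$ and avoid $\Theta$, and each vertex lies on at most $k$ of these edges. For $t\in\Theta$, let $R_t$ be the set of vertices outside $\Theta$ on the opposite side of the cut from $t$. Let $w_t=\sum_{v\in R_t}W_{tv}$.

**Lemma 4.** *If $(S,\Theta)$ is light, then:*

*(a) $Z_{uv}=0$ for every pair $uv$ that crosses $S$ and avoids $\Theta$.*

*(b) $|\sum_{v\in R_t}Z_{tv}|\le\delta w_t$ for every $t\in\Theta$.*

*(c) For every $U\subseteq\Theta$, the sum of $|Z_{tt'}|$ over unordered crossing pairs inside $U$ is at most $\delta\sum_{t\in U}w_t$.*

*Proof.* Let $D$ be the diagonal matrix with diagonal $1_S$, and let $Y=DZ-ZD$. Thus $Y_{uv}=\pm Z_{uv}$ on crossing pairs, with the sign determined by the side of $u$, and $Y_{uv}=0$ on other pairs. Since $HZ=0$ and $Z$ is symmetric, $HYH^T=0$. Lemma 3 applies and gives (a).

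Let $t\in\Theta$. Outside $\Theta$, row $t$ of $Y_1$ agrees with row $t$ of $Y$, and so has $\ell_1$ norm at most $w_t$ there. By Lemma 2(b), its entries in $\Theta$ have norm at most $\delta w_t$, and the whole row sums to zero. This gives (b).

In the same way, the entries of column $t$ of $Y_2$ in $\Theta$ have norm at most $\delta w_t$. Hence $\sum_{t,t'\in U}|Y_{tt'}|\le2\delta\sum_{t\in U}w_t$. The left side counts each crossing pair twice, which gives (c). □

We now assume, in addition, that for some $\eta\ge0$,
$$|\mathcal E_Z(y)|\le\delta\,\mathcal E_W(y)+\eta\qquad\text{for all }y\in[-1,1]^n. \tag{2}$$

**Theorem 2.** *If $HA=HA'$ and (2) holds with $\eta\le\delta k^2/2$, then $|c_Z(S)|\le2\delta\,c_W(S)$ for every $S$.*

*Proof.* If $c_W(S)\ge k^2/2$, apply (2). Otherwise, let $\Theta$ consist of the vertices on more than $k$ crossing edges. Then $(S,\Theta)$ is light. Adding the three parts of Lemma 4, with $U=\Theta$, gives $|c_Z(S)|\le2\delta\sum_{t\in\Theta}w_t\le2\delta\,c_W(S)$. □

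## 5 Comparing energies

Fix $x\in\mathbb R^n$ with $\mathcal E=\mathcal E_W(x)>0$. Place vertex $v$ at the point $x_v$ of the real line, and call $\ell_{uv}=|x_u-x_v|$ the *length* of $uv$. Set
$$\lambda=10\sqrt{n\mathcal E/k^3},\qquad\Lambda=\lambda/\delta.$$
At most $\mathcal E/\lambda^2\le k^2/100$ edges have length at least $\lambda$. Let $T$ be the set of vertices that lie on more than $k$ of these edges. Then $|T|\le k/50$.

### 5.1 Light thresholds

For $a\in\mathbb R$, let $S_a=\{v:x_v\le a\}$.

**Lemma 5.** *Every interval of length $\lambda$ contains a point $a$ for which there is a set $\Theta_a\supseteq T$ such that $(S_a,\Theta_a)$ is light and every vertex of $\Theta_a\setminus T$ is at distance less than $\lambda$ from $a$.*

*Proof.* Divide the interval into $J=\lceil6n/k\rceil\le7n/k$ equal pieces. At least half of them contain at most $k/3$ vertices.

An edge of length $\ell$ that spans $j$ whole pieces satisfies $j\le j^2\le(\ell J/\lambda)^2$. Summing over edges, the number of pairs consisting of an edge and a piece that it spans is at most $\mathcal EJ^2/\lambda^2$. Hence some piece with at most $k/3$ vertices is spanned by at most
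$$2J\mathcal E/\lambda^2\le0.14k^2$$
edges. Let $a$ be its midpoint.

Let $\Theta_a$ consist of $T$, the vertices in the piece, and the vertices on more than $k$ spanning edges. Its size is at most $k/50+k/3+0.28k\le k$. Every edge that crosses $S_a$ and avoids $\Theta_a$ spans the piece, so $(S_a,\Theta_a)$ is light.

Finally, consider a vertex at distance at least $\lambda$ from $a$. It is outside the piece, and all its spanning edges have length at least $\lambda$. If it belongs to $\Theta_a$, it therefore belongs to $T$. □

### 5.2 Short edges

Write $\ell^2=\psi(\ell)+\phi(\ell)$, where
$$\psi(\ell)=2\Lambda^2\big(1-\cos(\ell/\Lambda)\big).$$
The term $\psi$ is the squared length after wrapping the line around a circle of radius $\Lambda$.

**Lemma 6.** *If (2) holds with $\eta\le\delta^3k^3/n$, then $\big|\sum_{u<v}Z_{uv}\psi(\ell_{uv})\big|\le201\,\delta\mathcal E$.*

*Proof.* Let $y_v=\cos(x_v/\Lambda)$ and $y'_v=\sin(x_v/\Lambda)$. The sum equals $\Lambda^2(\mathcal E_Z(y)+\mathcal E_Z(y'))$. Since $\psi(\ell)\le\ell^2$, we have $\Lambda^2(\mathcal E_W(y)+\mathcal E_W(y'))\le\mathcal E$. By (2), the absolute value of the sum is at most $\delta\mathcal E+2\eta\Lambda^2\le201\delta\mathcal E$. □

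### 5.3 Long edges

**Lemma 7.** *If $HA=HA'$, then $\big|\sum_{u<v}Z_{uv}\phi(\ell_{uv})\big|\le3096\,\delta\mathcal E$.*

*Proof.* Since $0\le\theta-\sin\theta\le\theta^2/2$ for $\theta\ge0$, we have
$$0\le\phi'(\ell)\le\ell^2/\Lambda,\qquad\phi(\ell)\le\min\big(\ell^2,\ \ell^3/(3\Lambda)\big).$$
Let $\phi_0(\ell)=\max(0,\phi(\ell)-\phi(4\lambda))$. Then $0\le\phi(\ell)-\phi_0(\ell)\le2\delta\ell^2$, so replacing $\phi$ by $\phi_0$ changes the sum by at most $2\delta\mathcal E$. Only pairs longer than $4\lambda$ now contribute. We divide them according to their number of endpoints in $T$.

*No endpoint in $T$.* Apply Lemma 5 to the interval of length $\lambda$ centred at the midpoint of the pair. Both endpoints are farther than $\lambda$ from $a$, so neither is in $\Theta_a$. By Lemma 4(a), $Z_{uv}=0$.

*One endpoint in $T$.* Fix $t\in T$. For $M\in\{A,A',W\}$, define
$$g_M(s)=\sum_{v\notin T,\ x_v>x_t+s}M_{tv}.$$
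For $s\ge4\lambda$, apply Lemma 5 to $[x_t+s-2\lambda,\ x_t+s-\lambda]$. For the resulting light pair,
$$\{v\notin T:x_v>x_t+s\}\ \subseteq\ R_t\ \subseteq\ \{v\notin T:x_v>x_t+s-2\lambda\}.$$
Lemma 4(b) and non-negativity give
$$g_A(s)\le g_{A'}(s-2\lambda)+\delta\,g_W(s-2\lambda).$$
Multiply by $\phi'(s)$ and integrate over $s\ge4\lambda$. With sums over $v\notin T$ to the right of $t$, we obtain
$$\sum_vA_{tv}\,\phi_0(\ell_{tv})\le\sum_v(A'_{tv}+\delta W_{tv})\,\phi_0(\ell_{tv}+2\lambda).$$

The value $\phi_0(\ell+2\lambda)$ is zero unless $\ell>2\lambda$. In that case it is at most $4\ell^2$, and it exceeds $\phi_0(\ell)$ by at most $2\lambda(3\ell)^2/\Lambda=18\delta\ell^2$. Therefore
$$\sum_vZ_{tv}\,\phi_0(\ell_{tv})\le22\delta\sum_vW_{tv}\ell_{tv}^2.$$
The same argument applies with $A$ and $A'$ exchanged, and to the vertices on the left of $t$. Summing over $t$, these pairs contribute at most $22\delta\mathcal E$ in absolute value.

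*Both endpoints in $T$.* For $j\ge0$, let $\sigma_j=2^j\lambda$. For each integer $i$, take a point $a_{ji}\in[i\sigma_j,\ i\sigma_j+\lambda]$ given by Lemma 5, and let
$$U_{ji}=\{t\in T:\ \sigma_j\le|x_t-a_{ji}|\le8\sigma_j\}.$$
Consider a pair in $T$ whose length lies in $[4\sigma_j,8\sigma_j)$. After removing length $\sigma_j$ from each end, its span still contains some interval $[i\sigma_j,(i+1)\sigma_j]$. The pair therefore crosses $S_{a_{ji}}$ and lies inside $U_{ji}$. Assign it to $(j,i)$.

Let $W_t(\sigma)$ be the number of edges at $t$ of length at least $\sigma$. For the cut at $a_{ji}$, each $t\in U_{ji}$ has $w_t\le W_t(\sigma_j)$. By Lemma 4(c), the pairs assigned to $(j,i)$ contribute at most
$$64\sigma_j^2\,\delta\sum_{t\in U_{ji}}W_t(\sigma_j).$$
For fixed $t$ and $j$, at most $18$ sets $U_{ji}$ contain $t$. Also, $\sum_j\sigma_j^2W_t(\sigma_j)\le\frac43\sum_vW_{tv}\ell_{tv}^2$. The total is at most $64\cdot18\cdot\frac43\cdot2\,\delta\mathcal E=3072\,\delta\mathcal E$.

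Adding the three error terms proves the lemma. □

If $\mathcal E_W(x)=0$, then $\mathcal E_Z(x)=0$ as well. Lemmas 6 and 7 thus give the following.

**Theorem 3.** *If $HA=HA'$ and (2) holds with $\eta\le\delta^3k^3/n$, then for every $x\in\mathbb R^n$,*
$$|\mathcal E_A(x)-\mathcal E_{A'}(x)|\le3300\,\delta\,\big(\mathcal E_A(x)+\mathcal E_{A'}(x)\big).\qquad\square$$

## 6 Implementing the structure

We use two standard tools. First, whether a rational symmetric matrix is positive semidefinite can be read from the signs of the coefficients of its characteristic polynomial. This takes polylogarithmic workspace [9].

Second, there is a deterministic algorithm $\mathcal I$ that maintains an $\epsilon$-spectral sparsifier of an insertion-only stream in $\tilde O(n/\epsilon^2)$ bits. It applies merge-and-reduce [15] to the sparsifiers of [6]. The weights can be rounded to multiples of $1/\mathrm{poly}(n,m,1/\epsilon)$, because the non-zero Laplacian eigenvalues of a multigraph are at least $1/n^2$. Each reduction can then be found by enumeration and a semidefiniteness test, within the same space.

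**Procedure *Update*.** Functions satisfying (1) are found by enumeration and stored. We maintain $HA$, and run two copies of $\mathcal I$ with $\epsilon\le\delta/7$. One reads the insertions and the other reads the deletions. Let $A^+$ and $A^-$ be the multigraphs that they read, and let $B^+$ and $B^-$ be their sparsifiers. Thus $A=A^+-A^-$.

**Procedure *Retrieve*.** We search for an insertion-only stream of at most $m$ records, with multigraph $A'$, such that $HA'=HA$ and the output $B'$ of $\mathcal I$ on that stream satisfies
$$\pm\big(L_{B'}-L_{B^+}+L_{B^-}\big)\preceq4\epsilon\,(L_{B'}+L_{B^-}). \tag{3}$$

**Lemma 8.** *Such a stream exists. Every such stream satisfies (2) with $\eta=32\epsilon f$. The graph $B'$ of one such stream can be found in $\tilde O(ndr+n/\epsilon^2)$ bits.*

*Proof.* Since $A^+=A+A^-$, the two sparsifiers satisfy
$$\pm\big(L_{B^+}-L_{B^-}-L_A\big)\preceq\epsilon L_A+2\epsilon L_{A^-}. \tag{4}$$
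For a stream that inserts the edges of $A$, the left side of (3) is at most $2\epsilon(L_A+L_{A^-})$. As $\epsilon\le\frac12$, this stream satisfies (3).

Conversely, (3) and (4) imply
$$\pm(L_A-L_{A'})\preceq\epsilon L_A+7\epsilon L_{A'}+8\epsilon L_{A^-}.$$
For $y\in[-1,1]^n$, we have $\mathcal E_{A^-}(y)\le4f$. This gives (2).

It remains to carry out the search without storing $A'$. Call the counters $HA'$, together with the memory of $\mathcal I$, a *configuration*. The two required conditions depend only on the final configuration, and each insertion maps one configuration to another. We enumerate the configurations that satisfy the conditions, and test whether each is reachable from the initial one in at most $m$ steps. Savitch's recursion [18] does this by enumerating the middle configuration of a path, and stores $O(\log m)$ configurations at a time. □

Procedure *Retrieve* finally reduces $B'$ to $O(n/\delta^2)$ edges, as in $\mathcal I$. We summarize the construction as follows.

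**Theorem 4.** *For strict graph streams on $n$ vertices with at most $m$ updates and at most $f$ deletions, and for $0<\delta\le\frac12$, there are:*

*(a) a deterministic $\delta$-spectral structure using $\tilde O(\delta^{-3}n(nf)^{2/7})$ bits;*

*(b) a deterministic $\delta$-cut structure using $\tilde O(\delta^{-3}nf^{2/5})$ bits.*

*Proof.* For (a), take
$$k=\big\lceil(nf)^{2/7}/\delta\big\rceil,\qquad\epsilon=\min\big(\delta/7,\ (nf)^{-1/7}/32\big).$$
Then $\eta=32\epsilon f\le(nf)^{6/7}/n\le\delta^3k^3/n$, so Lemma 8 and Theorem 3 apply.

For (b), take
$$k=\big\lceil f^{2/5}/\delta\big\rceil,\qquad\epsilon=\min\big(\delta/7,\ f^{-1/5}/64\big).$$
Then $\eta\le\delta k^2/2$, so Lemma 8 and Theorem 2 apply.

In either case, for small $\delta$, the output is an $O(\delta)$-sparsifier of $A$ of the required kind. Dividing $\delta$ by an absolute constant gives the stated accuracy. Since $dr=\tilde O(k/\delta^2)$, the space is $\tilde O(nk/\delta^2+n/\epsilon^2)$, as claimed. If the chosen $k$ exceeds $n$, the claimed bound allows us to store $A$ itself. □

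## 7 Conclusions

We have shown that spectral sparsification of strict, polynomial-length graph streams needs neither randomness nor quadratic space, provided that there are at most $n^{5/2-\Omega(1)}$ deletions. Our bounds do not match. For $f=n^2$ and small constant $\delta$, the space exponent for spectral structures lies between $3/2$ and $13/7$. We leave open its exact value, and whether subquadratic space can be combined with polynomial running time.

## A Proof of Theorem 1

We make two streams drift apart along a hidden cut while their memory states stay equal. The use of random cuts in a bipartite graph follows [3], and the Gaussian weighting is in the style of [5].

Let $p=\lfloor n/2\rfloor$, $\Delta=\min(p,\lfloor\sqrt{f/p}\rfloor)$ and $N=p\Delta$. Identify $\{0,1\}^{p\times\Delta}$ with the subgraphs of $K_{p,\Delta}$. Norms of matrices are taken entrywise. Since $N=\Omega(\min(\sqrt{nf},n^2))$, it suffices to rule out a structure with at most $2^{N/20}$ states.

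*Colliding streams.* We use $\Delta$ stages, each of which inserts one such subgraph. By the pigeonhole principle, there are states $q_0,\dots,q_\Delta$, with $q_0$ the initial state, and sets $\mathcal A_i$ of size at least $2^{0.95N}$, such that inserting any member of $\mathcal A_i$ leads from $q_{i-1}$ to $q_i$.

Choose $X_i,X_i'\in\mathcal A_i$, and let $Z=\sum_i(X_i-X_i')$. Follow both streams by deleting the entrywise minimum of their graphs. This takes at most $\Delta N\le f$ deletions, and leaves the positive and negative parts of $Z$. Both streams give the same output, so $|c_Z(S)|\le\|Z\|_1/100$ for every $S$.

For $a\in\{\pm1\}^p$ and $b\in\{\pm1\}^\Delta$, the value $a^TZb$ is the cut between the two sides minus twice the cut defined by the signs. Hence
$$a^TZb\le0.03\,\|Z\|_1. \tag{5}$$
We construct a random choice that violates (5) in expectation.

*A concentrated distribution.* Fix a stage. Choose $C\in\mathbb R^{p\times\Delta}$ to maximize
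$$F(C)=\sum_{X\in\mathcal A_i}e^{-\|X-C\|_2^2/10},$$
and let $\mu$ be proportional to the summands. Comparison with the all-$\frac12$ matrix gives $F(C)\ge|\mathcal A_i|e^{-N/40}$. Thus $\mu$ has entropy at least $0.9N$ bits.

Since $F(C+5\theta)\le F(C)$ for every $\theta$, we have
$$\mathbf E_\mu\, e^{\langle\theta,X-C\rangle}\le e^{2.5\|\theta\|_2^2}.$$
In particular, $\mathbf E_\mu X=C$. If $\nu\le2^p\mu$ is another distribution, Jensen's inequality with $\theta=(\mathbf E_\nu X-C)/5$ gives
$$\|\mathbf E_\nu X-C\|_2\le\sqrt{7p}. \tag{6}$$

*Drift.* Choose $a$ and $b$ uniformly, once for all stages. Draw $X_i'$ from $\mu$, independently of $a$ and $b$. Draw $X_i$ row by row. For row $u$, take two independent samples $R,R'$ from $\mu$ conditioned on the earlier rows. Keep the one for which $a_u\langle\cdot,b\rangle$ is larger, keeping $R$ in a tie. Given $a$ and $b$, the resulting distribution is at most $2^p\mu$.

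For fixed $b$, averaging over $a_u$ shows that the kept row has its original conditional distribution. By induction, the earlier rows follow $\mu$ and are independent of $b$. Khinchin's inequality [19] states that $\mathbf E_b|\langle v,b\rangle|\ge\|v\|_2/\sqrt2$. Since $\|R-R'\|_2\le\sqrt\Delta$, it gives
$$\mathbf E[a^TX_ib]=\frac12\sum_u\mathbf E|\langle R-R',b\rangle|\ge\frac1{2\sqrt{2\Delta}}\sum_u\mathbf E\|R-R'\|_2^2.$$

Let $\pi_{uv}$ be the conditional probability that entry $uv$ is $1$, given the earlier rows. Let $h$ be the binary entropy function. By the chain rule, $\sum_{u,v}\mathbf E\,h(\pi_{uv})\ge0.9N$. Using $h(\pi)^2\le4\pi(1-\pi)$ and Cauchy–Schwarz,
$$\sum_u\mathbf E\|R-R'\|_2^2=\sum_{u,v}\mathbf E\,[2\pi_{uv}(1-\pi_{uv})]\ge0.4N.$$
Also $\mathbf E[a^TX_i'b]=0$. Summing over the stages gives $\mathbf E[a^TZb]\ge N\sqrt\Delta/8$.

*Size of the difference.* Given $a$ and $b$, take all the $X_i$ and $X_i'$ independently. By (6), the conditional mean of $Z$ has $\ell_2$ norm at most $\Delta\sqrt{7p}$. The conditional variances of its entries sum to at most $\Delta N/2$. Therefore
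$$\mathbf E\|Z\|_1\le\sqrt N\Big(\Delta\sqrt{7p}+\sqrt{\Delta N/2}\Big)\le3.4\,N\sqrt\Delta.$$
Since $0.03\cdot3.4<1/8$, this contradicts (5). □
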